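# On the Cost of Optimizing Discontinuous Systems with a Convex Mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We study minimization of the convex mean of a simulation output whose sample paths may jump as functions of $n$ controls. Only output values are observed, and random numbers may be reused. We assume that, on a small neighborhood of the admissible set, the mean is convex and the first two moments of the sample oscillation over a ball of radius $r$ are $O(r)$. For bounded constants and diameter, we show that $O(n\varepsilon^{-2}\ln^{3/2}(3n/\varepsilon))$ runs give an $\varepsilon$-optimal control with probability $3/4$. Order $n\varepsilon^{-2}$ is necessary even for linear sample paths, so the discontinuities cost at most a logarithmic factor, in every dimension and at every accuracy. The mean need not be differentiable. For small $\varepsilon$, methods which fix in advance the number of runs on each random sample, finite differences among them, need order $n^{3/2}\varepsilon^{-2}$.

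**KEYWORDS:** Stochastic programming, discrete event systems, discontinuous sample paths, common random numbers, derivative-free convex optimization, complexity.

## 1. THE PRICE OF DISCONTINUITIES: INFORMAL DISCUSSION.

This paper asks how much harder it is to optimize a simulated system when its sample paths are discontinuous. We consider the problem

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\mathbb E f(x,\omega),\qquad X\subset\mathbb R^n, \tag{1}$$

with convex $F$. We call the random numbers $\omega$ a *seed*, and one evaluation of $f(x,\omega)$ a *run*. In a discrete event system a small change of $x$ can reverse the order of two events. Then $f(\cdot,\omega)$ jumps, and its derivative is a biased estimate of the derivative of $F$.

Ermoliev and Gaivoronski [6] proposed two remedies which use output values only. One is random smoothing with common random numbers. The other is to build a model of $F$ from past observations while optimizing. They also identified a property shared by many discontinuous systems: the largest local difference quotient of the sample path has a bounded *mean*. They called this the weak Lipschitz property of order zero. Their variance estimate suggests that such systems are as tractable as Lipschitz ones.

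That estimate, however, needs the second moment of the difference quotient. For $f(x,\omega)=\mathbf 1\{\omega\le x\}$ with uniform $\omega$, the central quotient with step $\delta$ has mean $1$ and second moment $1/(2\delta)$. We shall prove that the suggested conclusion nevertheless holds for convex $F$, up to a logarithm, if a different method is used.

Earlier results fall into three groups. We quote them with all scale constants equal to one.

1. If the sample paths are Lipschitz, two runs per seed give accuracy $\varepsilon$ after $O(n\varepsilon^{-2})$ runs, and this is optimal [5,14].

2. If the sample paths jump, common random numbers help less. This is well documented for smooth $F$ [4,8,11,12]. For nonsmooth convex $F$, smoothing with step $\delta$ has bias of order $\delta$ and variance of order $1/\delta$. The usual analysis then gives $\varepsilon^{-3}$ runs, even for $n=1$.

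3. One can use a new seed for every run and apply bandit convex optimization [3,7,10]. For subgaussian noise this restores the power $\varepsilon^{-2}$. The best bounds known to us are of order $n^3\varepsilon^{-2}$ up to logarithms [7,10], and with independent noise no method does better than $n^2\varepsilon^{-2}$ [13].

We obtain $n\varepsilon^{-2}$, up to a logarithmic factor, in the presence of jumps. Section 2 states this result and the lower bounds.

The method has two parts. The first, in section 3, probes a seed with two runs and continues with it only if the two outputs differ after random rounding. The second, in section 4, accumulates curvature estimates and narrows a Gaussian smoothing distribution only in the directions where $F$ bends.

The two parts fit together because of their scales. The second part never needs a Gaussian whose standard deviation in any direction exceeds about $1/n$. Two points drawn from it may be $n^{-1/2}$ apart, but concentration of measure shows that only a fraction $O(1/n)$ of the seeds give them different rounded outputs. We can therefore spend about $n$ runs on each such seed at a bounded average cost. These runs estimate both the slope and the curvature accurately enough.

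The second part is a variant of the Newton method of Lattimore and György [10], see also [7]. The narrow initial Gaussian and the use of a determinant to bound the accumulated bias are theirs. Lemma 3 plays the role of the optimistic surrogate of [3,10]. Concentration was used by Shamir [14] to save a factor $n$ for Lipschitz paths, and sampling until a given number of successes goes back to Haldane [9]. Our contributions are the estimator with its analysis for discontinuous paths, a form of the Newton method which needs only second moment bounds, and the resulting complexity theorem.

## 2. THE NUMBER OF SIMULATION RUNS.

A *method* has access to independent seeds $\omega^1,\omega^2,\ldots$. Before each run it chooses a point $x$ and an index $j$, using earlier outputs and its own randomness. It then observes the number $f(x,\omega^j)$ and nothing else.

Let $X$ have diameter at most $R$. As is usual with smoothing, we allow runs slightly outside $X$, namely in

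$$X^+=\{y:\ \operatorname{dist}(y,X)\le R/\sqrt n\}.$$

Let $B(x,r)$ be the open Euclidean ball. For $x\in X^+$ put

$$\operatorname{osc}(x,r)=\sup\{|f(y,\omega)-f(z,\omega)|:\ y,z\in X^+\cap B(x,r)\}.$$

We take the seed space to be standard Borel and $f$ to be Borel and integrable in $\omega$, so that such suprema are universally measurable. Our assumption on the sample paths is

$$\mathbb E\operatorname{osc}(x,r)\le Lr,\qquad \mathbb E\operatorname{osc}(x,r)^2\le Lr(M+Lr),\qquad x\in X^+,\ r>0. \tag{2}$$

Here $L>0$ is a Lipschitz constant in the mean and $M\ge0$ measures the size of the jumps. Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

**Theorem 1.** Assume the following.

1. $X$ is convex and compact, with diameter at most $R$.
2. The sample paths satisfy (2).
3. $F$ is convex on $X^+$.

Let $0<\varepsilon\le LR$ and $\Lambda=\ln\big(3n(LR+M)/\varepsilon\big)$. Then Algorithm 2 below, with parameters determined by $n,L,M,R,\varepsilon$ and stopped after at most

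$$N=C\,\frac{n\,LR\,(LR+M\Lambda^{3/2})}{\varepsilon^2} \tag{3}$$

runs, returns a point $\bar x\in X$ with $F(\bar x)-F^*\le\varepsilon$ with probability at least $3/4$.

Condition 3 may be replaced by the existence of a convex $L$-Lipschitz function $G$ with $|F-G|\le c\varepsilon/(n\Lambda^{3/2})$ on $X^+$. The conclusion then holds for $G$.

Call a method *committed* if it fixes the number of runs on each seed before the first of these runs. It may still choose the points adaptively. Finite differences, two-point schemes, bandit methods and the concurrent approximation of [6] all allocate runs in this way.

**Theorem 2.** Let $X$ be a ball of diameter $R$. Suppose that a method makes at most $N$ runs and returns an $\varepsilon$-optimal point of $X$ with probability at least $3/4$ for every problem satisfying conditions 2 and 3 of Theorem 1.

(a) If $\varepsilon\le cLR$, then $N\ge c\,nL^2R^2/\varepsilon^2$. Linear sample paths suffice to force this.

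(b) If the method is committed, $M\ge LR/\sqrt n$ and $\varepsilon\le cLR/\sqrt n$, then $N\ge c\,n^{3/2}LRM/\varepsilon^2$.

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

**Comments.**

1. Suppose that the order of events changes somewhere in $B(x,r)$ with probability at most $L_1r$. Suppose also that $\operatorname{osc}(x,r)$ is at most $L_0r$ when the order does not change and at most $L_0r+M$ when it does. Expanding the square gives (2) with $L=L_0+L_1M$. Appendix C contains an example. Also, if the values of each sample path lie in an interval of length $M$, the second inequality in (2) follows from the first.

2. In [6], $L(\delta,x,\omega)$ is the largest difference quotient over pairs of points at distance $2\delta$ which lie within $\delta\sqrt n$ of $x$. Let $n\ge5$. For any two points of $B(x,r)$ there is a third at distance $10r$ from both, and it lies within $11r\le5r\sqrt n$ of $x$. Hence $\operatorname{osc}(x,r)\le20rL(5r,x,\omega)$. So the weak Lipschitz property of order zero, uniform in $x$, implies the first inequality in (2).

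3. The variation of $F$ over $X$ is at most $LR$. If the jumps are of at most this order, $M=O(LR)$, then (3) is optimal up to the factor $\Lambda^{3/2}$. If $M\le LR\Lambda^{-3/2}$, it is optimal up to a constant. We do not claim optimality when $M$ is much larger than $LR$.

4. The last assertion of Theorem 1 covers stationary criteria. Take for $G$ the stationary cost and for $f$ the output of a run of finite length, with (2) holding for that length. Only the limit $G$ has to be convex, whereas Theorem 1 of [6] requires convexity of the approximating functions. On the other hand, we use repeated runs and not a single trajectory.

## 3. ESTIMATING SLOPE AND CURVATURE FROM ONE SEED.

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For a function $\varphi$ of at most linear growth define

$$a[\varphi]=\mathbb E\,\varphi(Z)Z,\qquad A[\varphi]=\mathbb E\,\varphi(Z)(ZZ^T-I).$$

These are the gradient and the Hessian at $y=0$ of $y\mapsto\mathbb E\varphi(y+Z)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the order on symmetric matrices, and $\Pi$ for the Euclidean projection on $X^+$.

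**Algorithm 1.** The inputs are $x\in X$, a positive definite matrix $\Sigma$ and a number $b>0$.

1. Take a new seed $\omega$ and an independent $U$, uniform on $[0,1)$. Keep both fixed and put
$$\psi(z)=b\left\lfloor \frac{f(\Pi(x+\Sigma^{1/2}z),\omega)}{b}+U\right\rfloor .$$
A *trial* draws new independent standard Gaussian vectors $Z,Z'$ and spends two runs to compute $\Delta=\psi(Z)-\psi(Z')$. The trial is a *hit* if $\Delta\ne0$.

2. Make one trial. If it is not a hit, return $\xi=0$, $W=0$.

3. Otherwise make further trials up to and including the next hit. Let $g$ be their number and put $k=1+\lfloor n/\sqrt g\rfloor$.

4. Continue until $k$ more hits $(\Delta_i,Z_i)$ have occurred. Return
$$\xi=\frac1k\sum_{i=1}^k\Delta_iZ_i,\qquad W=\frac1k\sum_{i=1}^k\Delta_i(Z_iZ_i^T-I).$$

The rounding turns continuous variation into rare jumps without changing the mean. Thus the algorithm never has to decide whether a difference was caused by a discontinuity.

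The analysis needs only two numbers $m_1,m_2>0$ attached to a scale $h>0$:

$$\mathbb E\operatorname{osc}(x,jh)\le jm_1,\qquad \mathbb E\operatorname{osc}(x,jh)^2\le j^2m_2^2,\qquad x\in X^+,\ j=1,2,\ldots \tag{4}$$

**Lemma 1.** Let (4) hold, $\Sigma\preceq h^2I$ and $b=m_2^2/m_1$. Put $\bar\varphi(z)=F(\Pi(x+\Sigma^{1/2}z))$. There is an absolute constant $C_0\ge3$ such that

$$\mathbb E\xi=a[\bar\varphi],\qquad \mathbb EW=A[\bar\varphi],\qquad \mathbb E\|\xi\|^2\le C_0^2m_2^2,\qquad \mathbb EW^2\preceq C_0^2m_2^2I .$$

The expected number of runs is at most $C(1+nm_1^2/m_2^2)$.

The proof is in Appendix A. The dimension appears only in the cost, where it is multiplied by $m_1^2/m_2^2$. This ratio is small precisely when the oscillation comes from rare jumps.

## 4. CONCURRENT ADJUSTMENT OF CONTROLS AND SMOOTHING.

Fix a number of iterations $T\ge1$ and put

$$\ell=4+2\ln(nT),\qquad D=n\ell^{3/2},\qquad h=R/D. \tag{5}$$

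With $m_1,m_2$ from (4) and $K=10^5$, put

$$\sigma=C_0m_2,\qquad \rho=\frac{D}{\sigma\sqrt T},\qquad \beta=\frac1{3K\sigma\sqrt{\ell T}}. \tag{6}$$

Let $\operatorname{clip}(w)$ be the point of $[-1/\ell,1/\ell]$ nearest to $w$. Scalar functions act on symmetric matrices through their eigenvalues.

**Algorithm 2.**

1. Choose $x^0\in X$ and put $P_0=(e/h)^2I$.

2. For $s=0,\ldots,T-1$ do the following.

   i. Put $\Sigma_s=P_s^{-1}$. If $\|\Sigma_s\|>h^2$, stop and return $\bar x=x^0$.

   ii. Obtain $\xi^s,W_s$ from Algorithm 1 with inputs $x^s$, $\Sigma_s$ and $b=m_2^2/m_1$.

   iii. Update the smoothing:
   $$H_s=\operatorname{clip}(\beta W_s),\qquad P_{s+1}=P_s^{1/2}e^{H_s}P_s^{1/2}.$$

   iv. Update the controls:
   $$x^{s+1}=\arg\min_{x\in X}\Big\{\rho\langle P_s^{1/2}\xi^s,x\rangle+\tfrac12(x-x^s)^TP_{s+1}(x-x^s)\Big\}.$$

3. Return $\bar x=T^{-1}\sum_{s<T}x^s$.

The matrix $P_s$ is a quadratic model built from all previous observations, in the spirit of the concurrent approximation of [6]. It determines both the metric of the step and the placement of the next observations.

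**Theorem 3.** Let the parameters be given by (5)-(6), and assume the following.

1. $X$ is convex and compact, with diameter at most $R$.
2. The sample paths satisfy (4).
3. $G$ is a convex function on $X^+$ with Lipschitz constant at most $m_2/h$, and $|F-G|\le m_2/\sqrt T$ on $X^+$.

Then the expected number of runs of Algorithm 2 is at most $CT(1+nm_1^2/m_2^2)$, and with probability at least $0.95$

$$G(\bar x)-\min_XG\le C\,\frac{Dm_2}{\sqrt T}.$$

The proof is in Appendix A.

**Comments.**

1. Theorem 3 also covers positive weak Lipschitz orders $\tau\le1$. Suppose that each sample path has its values in an interval of length $M$, that $\mathbb E\operatorname{osc}(x,r)\le M(r/R)^{1-\tau}$, and that $F$ is convex and $(M/R)$-Lipschitz. Then we may take $m_1=MD^{\tau-1}$ and $m_2^2=Mm_1$. For $\varepsilon\le M$ the number of runs is of order $(D^{1+\tau}+nD^{2\tau})M^2/\varepsilon^2$, which is $n^{1+2\tau}M^2/\varepsilon^2$ up to logarithms. This passes from the Lipschitz bound at $\tau=0$ to the bandit bound of [10] at $\tau=1$, always with the power $\varepsilon^{-2}$. We do not claim that the power of $n$ is optimal for $\tau>0$.

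2. Each run needs $O(n^2)$ arithmetic operations. Each iteration needs in addition two spectral decompositions, a few matrix products and one quadratic program over $X$. The constants were chosen to shorten the proof and are not intended for computation.

## APPENDIX A. PROOFS OF LEMMA 1 AND THEOREMS 1, 3.

We use two classical inequalities.

- *Gaussian isoperimetry* [2]. Let $\mathcal N$ be the standard normal distribution function. If $\mathbb P(Z\in E)\ge\mathcal N(t)$, then $\mathbb P(\operatorname{dist}(Z,E)<r)\ge\mathcal N(t+r)$ for $r>0$. We also use the standard tail bounds $1-\mathcal N(u)\le\frac12e^{-u^2/2}$ and $\mathbb P(\|Z\|>\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$.
- *The Lieb–Thirring inequality* [1]. For positive definite $\Sigma,H$ and real $\ell\ge1$, we have $\operatorname{tr}(\Sigma^{1/2}H\Sigma^{1/2})^\ell\le\operatorname{tr}(\Sigma^\ell H^\ell)$.

The first lemma is a concentration inequality which does not require continuity.

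**Lemma 2.** Let $\psi$ be a Borel function on $\mathbb R^n$, and let $o(z,r)$ be its oscillation over $B(z,r)$. Suppose that $w(j)=\mathbb E\,o(Z,j)$ is finite for all $j\ge1$. Then, for independent standard Gaussian $Z,Z'$,

$$\big(\mathbb E|\psi(Z)-\psi(Z')|^8\big)^{1/8}\le 8w(1)+8\sum_{j\ge2}e^{-(j-2)^2/16}w(j).$$

*Proof.* Let $m$ be a median of $\psi(Z)$. By Markov's inequality the set $\{z:\psi(z)\le m,\ o(z,j)\le4w(j)\}$ has Gaussian measure at least $1/4>\mathcal N(-1)$. At distance less than $j$ from this set we have $\psi\le m+4w(j)$. Isoperimetry, and the same argument for $-\psi$, give for $Y=|\psi(Z)-m|$

$$\mathbb P(Y>4w(j))\le e^{-(j-1)^2/2}.$$

In particular, almost surely there is a first $j$ with $Y\le4w(j)$. Hence

$$Y\le4w(1)+\sum_{j\ge2}4w(j)\mathbf 1\{Y>4w(j-1)\}.$$

Take $L^8$ norms and apply the triangle inequality. ∎

**Proof of Lemma 1.**

1\. *Rounding.* Suppose that on some set the unrounded function has infimum $u$ and supremum $u+o$. On that set the oscillation of $\psi$ is at most

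$$b\big(\lfloor(u+o)/b+U\rfloor-\lfloor u/b+U\rfloor\big).$$

As a function of $U$, this quantity takes at most two adjacent nonnegative multiples of $b$ and has mean $o$. Its second moment is therefore at most $o^2+bo$.

The map $z\mapsto\Pi(x+\Sigma^{1/2}z)$ is $h$-Lipschitz. By (4) and Jensen's inequality, the numbers $w(j)$ of Lemma 2, which now depend on $(\omega,U)$, satisfy

$$\mathbb Ew(j)\le jm_1,\qquad \mathbb Ew(j)^2\le j^2m_2^2+bjm_1\le2j^2m_2^2.$$

Write $\mathbb E'$ for expectation given $(\omega,U)$, and put $S=(\mathbb E'\Delta^8)^{1/8}$. Lemma 2 and Minkowski's inequality yield

$$\mathbb ES\le Cm_1,\qquad \mathbb ES^2\le Cm_2^2. \tag{A.1}$$

2\. *Cost.* Fix $(\omega,U)$ and let $q$ be the probability of a hit. If $q=0$, the algorithm makes one trial and returns zeros, and $\Delta=0$ almost surely. So let $q>0$. Since $|\Delta|\ge b$ on a hit, we have $\sqrt q\le S/b$.

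The variable $g$ is geometric with mean $1/q$, and $\mathbb P(g^{-1/2}>u)\le\min(1,q/u^2)$. Integration over $u$ gives $\mathbb E'g^{-1/2}\le2\sqrt q$. Thus, given that step 3 is reached,

$$\mathbb E'k\le1+2n\sqrt q,\qquad \mathbb E'\frac1k\le\frac{\mathbb E'\sqrt g}{n}\le\frac1{n\sqrt q}. \tag{A.2}$$

Step 3 is reached with probability $q$, and each further hit takes $1/q$ trials on average. The expected number of trials is therefore

$$1+q\cdot\frac{1+\mathbb E'k}{q}\le3+\frac{2nS}b .$$

By (A.1), its mean is at most $3+Cnm_1^2/m_2^2$.

3\. *Mean.* Let $Y$ denote either $\Delta Z$ or $\Delta(ZZ^T-I)$, and let $\hat Y$ be the corresponding output. In the vector case read $Y^2$ as $\|Y\|^2$ and $\preceq$ as $\le$.

The values of $Y$ at the hits in step 4 are independent of each other and of $k$. They have mean $\mathbb E'Y/q$ and second moment $\mathbb E'Y^2/q$. By (A.2),

$$\mathbb E'\hat Y=\mathbb E'Y,\qquad \mathbb E'\hat Y^2\preceq\frac{(\mathbb E'Y)^2}{q}+\frac{\mathbb E'Y^2}{n\sqrt q}. \tag{A.3}$$

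The mean of $\psi(z)$ over $(\omega,U)$ is $\bar\varphi(z)$. The term $\psi(Z')$ contributes nothing to $\mathbb E'Y$, because $Z$ and $ZZ^T-I$ are centered and independent of $Z'$. This proves the formulas for $\mathbb E\xi$ and $\mathbb EW$.

4\. *Second moments.* Since $\Delta$ vanishes outside an event of probability $q$, Hölder's inequality gives, for any scalar function $\zeta$ of $Z$,

$$\mathbb E'|\Delta|^i|\zeta|\le\sqrt q\,S^i\,(\mathbb E\zeta^4)^{1/4},\qquad i=1,2.$$

Let $u$ be a unit vector. Take $i=1$ and $\zeta=\langle u,Z\rangle$ or $\zeta=\langle u,Z\rangle^2-1$. This gives $\|\mathbb E'Y\|\le C\sqrt q\,S$ in both cases.

Next take $i=2$ and $\zeta=\|Z\|^2$ or $\zeta=\|\langle u,Z\rangle Z-u\|^2$. Both have $L^4$ norm at most $Cn$, so $\|\mathbb E'Y^2\|\le Cn\sqrt q\,S^2$.

By (A.3), $\|\mathbb E'\hat Y^2\|\le CS^2$, and (A.1) completes the proof. ∎

The next lemma says that the smoothed gradient satisfies the subgradient inequality with a loss proportional to $\operatorname{tr}A$, and with a gain from curvature in the direction of the comparison point.

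**Lemma 3.** Let $\varphi$ be convex and $\sigma$-Lipschitz on $\mathbb R^n$, with $a=a[\varphi]$ and $A=A[\varphi]$. Let $t\ge1$ and $\eta=n\sigma e^{-t^2/2}$. Then $A\succeq0$, and for every $y$

$$\langle a,y\rangle+\frac{y^TAy}{5t\|y\|}\le\varphi(y)-\varphi(0)+3\operatorname{tr}A+(3+\|y\|)\eta,$$

where the fraction is read as zero if $y=0$.

*Proof.* By mollification, which converges uniformly, we may assume that $\varphi$ is smooth with bounded Hessian. Put $\Phi(y)=\mathbb E\varphi(y+Z)$. Gaussian integration by parts gives

$$\nabla^2\Phi(y)=\mathbb E\nabla^2\varphi(y+Z)=\mathbb E\nabla\varphi(y+Z)Z^T,$$

so $0\preceq\nabla^2\Phi\preceq\sigma I$. This proves $A\succeq0$ and settles the case $y=0$.

Let $y\neq0$, $u=y/\|y\|$ and $\zeta=\langle u,Z\rangle$. For $Q=uu^T$ or $Q=I$ define

$$k_Q(v)=\operatorname{tr}\big(Q\nabla^2\Phi(vu)\big)=e^{-v^2/2}\,\mathbb E\big[\operatorname{tr}(Q\nabla^2\varphi(Z))\,e^{v\zeta}\big].$$

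Then $0\le k_Q\le n\sigma$. For $0\le v\le1/t$, considering separately $\zeta<-t$, $|\zeta|\le t$ and $\zeta>t$, we find

$$e^{-1}\big(1-e^{-t\zeta-t^2}\big)\le e^{v\zeta}\le e\big(1+e^{t\zeta-t^2}\big).$$

Multiply by the nonnegative quantity $\operatorname{tr}(Q\nabla^2\varphi(Z))$ and take expectations. Using $e^{-t^2/2}k_Q(\pm t)\le\eta$, $k_Q\ge0$ and $e^{3/2}<5$, we obtain

$$\tfrac15\big(k_Q(0)-\eta\big)\le k_Q(v)\le e\big(k_Q(0)+\eta\big),\qquad 0\le v\le1/t. \tag{A.4}$$

Now fix $v=\min(\|y\|,1/t)$. The expectation of the subgradient inequality for $\varphi$ at the point $vu+Z$ is

$$\varphi(y)\ge\Phi(vu)+(\|y\|-v)\langle\nabla\Phi(vu),u\rangle-k_I(v).$$

Convexity gives $\Phi(vu)\ge\Phi(0)+v\langle a,u\rangle\ge\varphi(0)+v\langle a,u\rangle$. Integrating (A.4) with $Q=uu^T$ gives $\langle\nabla\Phi(vu),u\rangle\ge\langle a,u\rangle+v(u^TAu-\eta)/5$. Therefore

$$\varphi(y)-\varphi(0)-\langle a,y\rangle\ge\tfrac15v(\|y\|-v)(u^TAu-\eta)-e(\operatorname{tr}A+\eta).$$

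The lemma follows from $\|y\|/t-1\le v(\|y\|-v)\le\|y\|$, from $0\le u^TAu\le\operatorname{tr}A$, and from $e+1/5<3$. ∎

**Proof of Theorem 3.**

The bound on the number of runs follows from Lemma 1. Extend $G$ to $\mathbb R^n$ by $G(y)=\min_{z\in X^+}\{G(z)+(m_2/h)\|y-z\|\}$. The extension is convex and $(m_2/h)$-Lipschitz. Let $x^*$ minimize $G$ on $X$, and put

$$\varphi_s(z)=G(x^s+\Sigma_s^{1/2}z),\qquad a_s=a[\varphi_s],\qquad A_s=A[\varphi_s],$$
$$y_s=P_s^{1/2}(x^*-x^s),\qquad V_s=\|y_s\|^2 .$$

Let $\nu$ be the first $s<T$ at which $\|\Sigma_s\|>h^2$ or $V_s>K^2D^2$, and let $\nu=T$ if there is none. Write $\mathbb E_s$ for expectation given everything before iteration $s$. All one-step inequalities below are on the event $\{s<\nu\}$.

We use the following observation three times. If nonnegative bounded adapted sequences satisfy $\mathbb E_sY_{s+1}+\Gamma_s\le(1+\kappa/T)Y_s+B_s$ on $\{s<\nu\}$, with $\kappa\ge0$ and deterministic $Y_0$, then

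$$\mathbb EY_\nu+\mathbb E\sum_{s<\nu}\Gamma_s\le e^\kappa\Big(Y_0+\mathbb E\sum_{s<\nu}B_s\Big). \tag{A.5}$$

To see this, multiply by $(1+\kappa/T)^{-s-1}\in[e^{-\kappa},1]$, sum over $s<\nu$ and take expectations. Our sequences are bounded because of the clipping and the compactness of $X$.

1\. *Bias of the estimates.* Let $\bar\varphi_s$ be the function of Lemma 1 at iteration $s$. Since $R/\sqrt n=h\sqrt n\,\ell^{3/2}\ge h(\sqrt n+\sqrt\ell)$, condition 3 gives

$$|\bar\varphi_s(z)-\varphi_s(z)|\le m_2/\sqrt T+m_2\big(\|z\|-\sqrt n-\sqrt\ell\big)_+ .$$

Moreover,

$$\mathbb E\big(\|Z\|-\sqrt n-\sqrt\ell\big)_+^2\le\int_0^\infty2u\,e^{-(u+\sqrt\ell)^2/2}du\le2e^{-\ell/2}\le1/T.$$

So $\bar\varphi_s(Z)-\varphi_s(Z)$ has $L^2$ norm at most $2m_2/\sqrt T$. For a unit vector $u$, the variables $\langle u,Z\rangle$ and $\langle u,Z\rangle^2-1$ have $L^2$ norms $1$ and $\sqrt2$. The Cauchy–Schwarz inequality, Lemma 1 and $\sigma\ge3m_2$ now give

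$$\|\mathbb E_s\xi^s-a_s\|\le\frac\sigma{\sqrt T},\quad \|\mathbb E_sW_s-A_s\|\le\frac\sigma{\sqrt T},\quad \mathbb E_s\|\xi^s\|^2\le\sigma^2,\quad \mathbb E_sW_s^2\preceq\sigma^2I. \tag{A.6}$$

2\. *Effect of clipping.* We have $|w-\operatorname{clip}w|\le\ell w^2/4$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence, for all real $w$,

$$\operatorname{clip}w\ge w-\ell w^2,\qquad e^{\operatorname{clip}w}\le1+w+\ell w^2,\qquad e^{-\ell\operatorname{clip}w}\le1-\ell w+2\ell^2w^2.$$

Apply these to the eigenvalues of $\beta W_s$. By (6), $\beta\sigma/\sqrt T\le1/(3T)$ and $\ell\beta^2\sigma^2\le1/(9T)$. Together with (A.6) and $A_s\succeq0$, this yields

$$\mathbb E_sH_s\succeq\beta A_s-\frac1TI,\qquad \mathbb E_se^{H_s}\preceq\beta A_s+\Big(1+\frac1T\Big)I,\qquad \mathbb E_se^{-\ell H_s}\preceq\Big(1+\frac\ell T\Big)I. \tag{A.7}$$

3\. *The Gaussian stays narrow.* Since $\Sigma_{s+1}=\Sigma_s^{1/2}e^{-H_s}\Sigma_s^{1/2}$, the Lieb–Thirring inequality and (A.7) give

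$$\mathbb E_s\operatorname{tr}\Sigma_{s+1}^\ell\le(1+\ell/T)\operatorname{tr}\Sigma_s^\ell.$$

By (A.5), $\mathbb E\operatorname{tr}\Sigma_\nu^\ell\le e^\ell n(h/e)^{2\ell}$. Hence

$$\mathbb P(\|\Sigma_\nu\|>h^2)\le ne^{-\ell}\le e^{-4}<0.02. \tag{A.8}$$

4\. *The total curvature is small.* Let $u$ be a unit eigenvector of $P_s$ with eigenvalue $\lambda$. The derivative of $\varphi_s$ along $u$ is at most $\sigma/(h\sqrt\lambda)$ in absolute value. Therefore

$$u^TA_su=\mathbb E\big[\partial_u\varphi_s(Z)\langle u,Z\rangle\big]\le\frac{\sigma}{h\sqrt\lambda},$$

where the expectation is over $Z$ only. Put $Q_s=h^2\operatorname{tr}P_s/n$. Summing over an eigenbasis and using concavity of the square root, we get $h^2\operatorname{tr}(P_sA_s)/n\le\sigma\sqrt{Q_s}$. Since $\operatorname{tr}P_{s+1}=\operatorname{tr}(P_se^{H_s})$ and $\beta\sigma\le T^{-1/2}$, (A.7) gives

$$\mathbb E_sQ_{s+1}\le(1+1/T)Q_s+\sqrt{Q_s/T}\le(1+2/T)Q_s+1.$$

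As $Q_0=e^2$, (A.5) gives $\mathbb EQ_\nu\le e^2(e^2+T)$. By the inequality of the arithmetic and geometric means,

$$\sum_{s<\nu}\operatorname{tr}H_s=\ln\frac{\det P_\nu}{\det P_0}\le n\ln(Q_\nu/e^2).$$

By Jensen's inequality the expectation of the right side is at most $n\ln(e^2+T)\le n\ell$. The first inequality in (A.7) then gives $\beta\,\mathbb E\sum_{s<\nu}\operatorname{tr}A_s\le n\ell+n\le2n\ell$. Since $\rho/\beta=3KD\sqrt\ell$,

$$\rho\,\mathbb E\sum_{s<\nu}\operatorname{tr}A_s\le6KD^2. \tag{A.9}$$

5\. *Progress of the controls.* The point $x^{s+1}$ is the projection of $x^s-\rho P_{s+1}^{-1}P_s^{1/2}\xi^s$ on $X$ in the norm defined by $P_{s+1}$. Projection does not increase the distance to $x^*$, so

$$V_{s+1}\le y_s^Te^{H_s}y_s+2\rho\langle\xi^s,y_s\rangle+\rho^2(\xi^s)^Te^{-H_s}\xi^s .$$

Use (A.6), (A.7), $\|e^{-H_s}\|\le2$, $\rho\sigma=D/\sqrt T$ and $2D\|y_s\|\le D^2+V_s$. We obtain

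$$\mathbb E_sV_{s+1}\le\Big(1+\frac2T\Big)V_s+\beta y_s^TA_sy_s+2\rho\langle a_s,y_s\rangle+\frac{3D^2}T. \tag{A.10}$$

Apply Lemma 3 to $\varphi_s$ with $y=y_s$ and $t=\sqrt\ell$. Here $\varphi_s$ is $\sigma$-Lipschitz, $\varphi_s(y_s)=G(x^*)$, $\varphi_s(0)=G(x^s)$ and $\eta\le\sigma/\sqrt T$.

Since $\|y_s\|\le KD$, we have $5\beta\sqrt\ell\,\|y_s\|\le2\rho$. Thus the curvature gain in Lemma 3, multiplied by $2\rho$, absorbs the term $\beta y_s^TA_sy_s$ in (A.10). Since $D\ge8$, we also have

$$2\rho(3+\|y_s\|)\eta\le\frac{6D+2D\|y_s\|}{T}\le\frac{2D^2+V_s}T.$$

Consequently

$$\mathbb E_sV_{s+1}+2\rho\big(G(x^s)-G(x^*)\big)\le\Big(1+\frac3T\Big)V_s+6\rho\operatorname{tr}A_s+\frac{5D^2}T .$$

We have $V_0\le e^2D^2$. By (A.5) and (A.9),

$$\mathbb EV_\nu+2\rho\,\mathbb E\sum_{s<\nu}\big(G(x^s)-G(x^*)\big)\le e^3(e^2+36K+5)D^2\le1000KD^2. \tag{A.11}$$

6\. *Conclusion.* By (A.11), $\mathbb P(V_\nu>K^2D^2)\le1000/K=0.01$. With (A.8) this gives $\mathbb P(\nu<T)\le0.03$. Again by (A.11), the sum appearing there exceeds $5\cdot10^4KD^2/\rho$ with probability at most $0.01$. Outside these events the algorithm completes all $T$ iterations, and convexity gives

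$$G(\bar x)-G(x^*)\le\frac{5\cdot10^4KD^2}{\rho T}=C\,\frac{Dm_2}{\sqrt T}.\qquad∎$$

**Proof of Theorem 1.**

By (2), $F$ is $L$-Lipschitz on $X^+$. Under condition 3 we take $G=F$. For a large absolute constant $C_1\ge3$ put

$$T=\big\lceil C_1LR\,(n\Lambda^{3/2}M+LR)/\varepsilon^2\big\rceil,\qquad m_1=Lh,\qquad m_2^2=Lh(M+Lh).$$

Then (2) implies (4), and $L\le m_2/h$.

With $B=n(LR+M)/\varepsilon$ we have $B\le nT\le2C_1\Lambda^{3/2}B^2$. Hence $\Lambda\le\ell\le C\Lambda\ln C_1$. Since $D^2m_2^2=LR(DM+LR)$, it follows that

$$\frac{\varepsilon^2}{2C_1}\le\frac{D^2m_2^2}{T}\le\frac{C(\ln C_1)^{3/2}}{C_1}\,\varepsilon^2 .$$

Fix $C_1$ so large that the error bound of Theorem 3 is at most $\varepsilon$. The left inequality gives $m_2/\sqrt T\ge c\varepsilon/(n\Lambda^{3/2})$, so condition 3 of Theorem 3 also holds in the approximately convex case.

The expected number of runs is at most

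$$CT\Big(1+\frac{nLR}{DM+LR}\Big)\le C\,\frac{LR\,(DM+nLR)}{\varepsilon^2}\le C\,\frac{nLR\,(M\Lambda^{3/2}+LR)}{\varepsilon^2}.$$

Stop the algorithm and return $x^0$ if it asks for more than ten times this number. This happens with probability at most $0.1$, so the probability of success is at least $0.85$. ∎

## APPENDIX B. PROOF OF THEOREM 2.

By scaling let $R=1$ and $X=\{\|x\|\le1/2\}$. Choose an absolute constant $c_0\in(0,1)$ such that $\mathbb P(c_0\le\|Z\|/\sqrt n\le1/c_0)\ge0.9$ for all $n$. Put

$$\vartheta=64\varepsilon/c_0^3,\qquad v=\frac L{4\sqrt n},\qquad \Theta=\{\theta:\ c_0\vartheta\le\|\theta\|\le\vartheta/c_0\}.$$

A seed is a pair $(\chi,\zeta)$ of independent variables. Here $\zeta$ is a standard Gaussian vector, and $\chi$ equals $1$ with probability $p$ and $0$ otherwise. For each part of the theorem we construct problems, indexed by $\theta$, which are admissible for $\theta\in\Theta$ and then satisfy

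$$F^*\le-2\varepsilon,\qquad F(x)\ge\min(0,\langle\theta,x\rangle)\quad\text{on }X. \tag{B.1}$$

1\. *Problems for (a).* Take $p=1$ and $f=\langle\theta+v\zeta,x\rangle$. If $c$ is small, then $\|\theta\|\le L/4$ on $\Theta$, so $\mathbb E\|\theta+v\zeta\|^2\le L^2/8$. This gives (2). Since $F(x)=\langle\theta,x\rangle$, (B.1) holds.

2\. *Problems for (b).* Take $p=4v/M\le1$, $\mu=4\vartheta/c_0$ and

$$f=\frac\mu2\|x\|^2+\frac{\chi v}{p}\sin\frac{\langle\theta+v\zeta,x\rangle}{v},\qquad F(x)=\frac\mu2\|x\|^2+v\,e^{-\|x\|^2/2}\sin\frac{\langle\theta,x\rangle}v .$$

If $c$ is small, then $\|\theta\|\le v$ on $\Theta$ and $3\mu\le L/4$.

On $X^+\cap B(x,r)$ the quadratic term of $f$ oscillates by at most $3\mu r\le Lr/4$. The oscillation of the other term never exceeds $2v/p=M/2$, and its mean is at most $2r\,\mathbb E\|\theta+v\zeta\|\le Lr/\sqrt2$. This gives (2).

Write $t=\|x\|$. The Hessian of the second term of $F$ has norm at most

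$$\|\theta\|\,e^{-t^2/2}(t^3+3t+1)\le4\|\theta\|\le\mu,$$

so $F$ is convex. On $X$ the argument of the sine in $F$ lies in $[-1/2,1/2]$, which gives the second part of (B.1). For the first part, the point $x=-\theta/(2\mu)$ has norm at most $1/8$, and there

$$F(x)\le\frac\mu2\|x\|^2-\frac12\|\theta\|\|x\|=-\frac{\|\theta\|^2}{8\mu}\le-\frac{c_0^3\vartheta}{32}=-2\varepsilon .$$

3\. *Information in the runs.* Draw $\theta$ from the Gaussian law with mean zero and covariance $(\vartheta^2/n)I$. At each run tell the method the value of $\chi$ and, if $\chi=1$, the value of $\langle\theta+v\zeta,x\rangle$. These determine the output. Let $m$ be the number of runs with $\chi=1$.

Orthogonalize the successive points used with each seed. A run with $\chi=1$ then either gives nothing new or reveals $\langle\theta,u\rangle+v\langle\zeta,u\rangle$. Here $u$ is a unit vector, determined by the past and orthogonal to the earlier points of that seed. The variable $\langle\zeta,u\rangle$ is therefore standard normal and independent of $\theta$ and of the past.

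It follows that the final posterior law of $\theta$ is Gaussian, with some mean $\hat\theta$ and with covariance

$$\Gamma=\Big(\frac n{\vartheta^2}I+\frac1{v^2}\sum uu^T\Big)^{-1}\succeq\frac{\vartheta^2}nI-\frac{\vartheta^4}{n^2v^2}\sum uu^T,$$

where the sum has at most $m$ terms. Hence

$$\mathbb E\|\hat\theta\|^2=\vartheta^2-\mathbb E\operatorname{tr}\Gamma\le\frac{\vartheta^4\,\mathbb Em}{n^2v^2}\le\frac{C\varepsilon^4\,\mathbb Em}{nL^2}. \tag{B.2}$$

4\. *Conclusion.* Let $\bar x$ be the returned point. By (B.1), success with $\theta\in\Theta$ implies $\langle\theta,\bar x\rangle\le-\varepsilon$. So this event has probability at least $0.9\cdot0.75=0.675$. It requires either $\|\hat\theta\|\ge\varepsilon$ or $\langle\theta-\hat\theta,\bar x\rangle<0$, and the latter has probability at most $1/2$ by symmetry of the posterior.

Thus $\mathbb E\|\hat\theta\|^2\ge\varepsilon^2/6$, and (B.2) gives $\mathbb Em\ge cnL^2/\varepsilon^2$. Part (a) follows from $m\le N$.

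For a committed method the number of runs on a seed is independent of that seed's $\chi$. Hence $\mathbb Em\le pN$ with $p=L/(M\sqrt n)$, which proves (b). ∎

## APPENDIX C. A DISCONTINUOUS SYSTEM WITH A CONVEX MEAN.

A job consists of operations with precedence constraints, and their random durations are convex functions of the controls. The completion time $t(x,\omega')$ is a maximum of sums of durations, so it is convex in $x$. Suppose that on $X^+$ it is $\lambda$-Lipschitz and takes values in $[0,t_0]$.

The equipment wears out at an independent time $\omega_0$, whose density is nondecreasing and at most $\kappa$ on $[0,t_0]$. A penalty $M$ is paid if this happens before the job is finished:

$$f(x,\omega)=t(x,\omega')+M\,\mathbf 1\{\omega_0\le t(x,\omega')\}.$$

The distribution function $H$ of $\omega_0$ is convex and nondecreasing on $[0,t_0]$. Hence

$$F(x)=\mathbb E\,t(x,\omega')+M\,\mathbb E\,H(t(x,\omega'))$$

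is convex, though it need not be differentiable. The sample derivative misses the second term entirely.

Within a ball of radius $r$ the completion time varies by at most $2\lambda r$. The order of completion and wear-out therefore changes with probability at most $2\kappa\lambda r$. By Comment 1 of section 2, Theorem 1 applies with $L=2\lambda(1+\kappa M)$. The method uses only the total cost of each run, and needs neither the network nor the distributions.
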